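# Theoretical Analysis of Recursive Feature Machines without Smoothing: The Matrix Completion Conjecture Is False

Claude

*Autonomous unpublished manuscript*

## Abstract

Low-rank matrix recovery is a basic test for theories of feature learning. The linear Recursive Feature Machine (lin-RFM) approaches it by alternating minimum-norm regression with a feature update of exponent $\alpha$. Its recovery guarantees require a smoothing parameter, and Radhakrishnan, Belkin and Drusvyatskiy conjectured that smoothing is unnecessary for incoherent matrix completion. We disprove the conjecture for every $\alpha>0$. For $\alpha\ge 1/4$, the failure holds on an open set of targets: with half of every row observed, the relative error never falls below $0.7$. For the nuclear-norm exponent $\alpha=1/4$, we prove that a decreasing smoothing schedule $\varepsilon_t\to0$ solves every instance if and only if $\sum_t\sqrt{\varepsilon_t}=\infty$. For the log-determinant exponent $\alpha=1/2$, we also prove lower bounds on typical instances. Linear convergence fails on every rank-one sign matrix, and with $O(d)$ Gaussian measurements of a low-rank $d\times d$ matrix, the relative error stays above a constant for $\exp(c\sqrt{d/\log d})$ iterations.

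## 1. Introduction

We study the recovery of a low-rank matrix $Y\in\mathbb R^{d\times d}$ from linear measurements $\mathcal A(Y)=(\langle A_k,Y\rangle)_{k\le m}$. In *matrix completion*, the measurements are the entries of $Y$ in a set $\Omega$. The standard convex relaxation is

$$\min_Z\ \|Z\|_*\quad\text{subject to}\quad \mathcal A(Z)=\mathcal A(Y).\tag{N}$$

It recovers a $\mu$-incoherent matrix of rank $r$ with high probability once each entry is observed independently with probability at least $C\mu r\log^2 d/d$ (Chen, 2015).

Recursive Feature Machines take a different route. They reweight the inputs by a power of the average gradient outer product of the current predictor, and then refit (Radhakrishnan et al., 2024). For matrix recovery this gives lin-RFM (Radhakrishnan et al., 2025), which we state with a time-dependent smoothing parameter.

> **Algorithm 1: lin-RFM**
>
> **Require:** measurements $\mathcal A(Y)$, exponent $\alpha>0$, smoothing schedule $\varepsilon_t\ge0$.
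>
> 1. Let $Z_0$ be the solution of $\mathcal A(Z)=\mathcal A(Y)$ of least Frobenius norm.
> 2. For $t=0,1,\dots$:
>    - $F_t=(Z_t^\top Z_t+\varepsilon_tI)^{\alpha}$;
>    - $\Theta_t=\arg\min\{\|\Theta\|_F:\mathcal A(\Theta F_t)=\mathcal A(Y)\}$;
>    - $Z_{t+1}=\Theta_tF_t$.

Algorithm 1 is a form of iteratively reweighted least squares (IRLS). The exponent $\alpha=1/4$ corresponds to (N). The exponent $\alpha=1/2$ corresponds to the log-determinant penalty and needs no singular value decomposition.

The general theory in Radhakrishnan et al. (2025) needs positive smoothing, but their experiments were unaffected by removing it. After their Corollary 1, they conjecture that unsmoothed lin-RFM recovers the target in matrix completion "with high probability under standard incoherence assumptions and with sufficiently many observed entries."

We prove in Theorem 3.3 that **the conjecture is false**. The reason is that the small eigenvalues of $F_t^2$ act as a learning rate for the row space of $Z_t$. Without smoothing they can be summable over time, and the row space then stops before it reaches that of $Y$. This view also identifies how much smoothing is needed. Theorem 3.5 shows that, for $\alpha=1/4$, a decreasing schedule that tends to zero solves (N) on every instance exactly when

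$$\sum_t\sqrt{\varepsilon_t}=\infty .$$

We then show that the obstruction also appears on typical instances. For $\alpha=1/2$, Theorem 3.7 treats the completion of rank-one sign matrices, and Theorem 3.8 treats arbitrary low-rank targets under Gaussian measurements.

*Role of smoothing.* The parameter $\varepsilon$ is often regarded as a numerical safeguard. In exact arithmetic it is part of the learning mechanism, because it allows a direction that was suppressed too early to be corrected later.

## 2. Related Work

**Reweighting for low-rank matrices.** The update with $\alpha=1/4$ appears in multi-task feature learning (Argyriou et al., 2008). Fornasier et al. (2011) and Mohan and Fazel (2012) prove recovery under null space conditions, with smoothing adapted to the iterates. Kümmerle et al. (2026) study majorizations and convergence rates for nuclear-norm IRLS. Without smoothing, Radhakrishnan et al. (2025) prove recovery on particular examples. It is folklore that an unsmoothed update cannot enlarge the row space. We use this for Theorem 3.3(a). Our other lower bounds do not require any iterate to be singular.

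**Reweighting for sparse vectors.** Gorodnitsky and Rao (1997) show that nonconvex reweighting suppresses small coordinates superlinearly. Beck (2015) and Kümmerle et al. (2021) obtain rates for smoothed IRLS by comparing each step with a move toward the solution. We use that comparison for the sufficiency part of Theorem 3.5. Straszak and Vishnoi (2016) conjectured that unsmoothed $\ell_1$ reweighting succeeds from almost every starting point. Remark 3.4 refutes the nuclear-norm analogue.

**Premature convergence in matrix optimization.** The closest phenomenon that we know is the failure of affine scaling for semidefinite programs (Muramatsu, 1998), where the iterates converge to a non-optimal boundary point.

## 3. Lin-RFM without Smoothing

Section 3.1 explains how the row space freezes. Section 3.2 disproves the conjecture, and Section 3.3 characterizes the valid smoothing schedules. Section 3.4 turns to typical instances. All proofs are in Appendix A.

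We write $\|\cdot\|$ for the Euclidean or operator norm, $\sigma_1\ge\sigma_2\ge\cdots$ for singular values, $X^\dagger$ for the pseudoinverse, and $X_S$ for the columns of $X$ indexed by $S$. A matrix $Z$ is *feasible* if $\mathcal A(Z)=\mathcal A(Y)$. In matrix completion, $\Omega_i$ is the set of observed positions in row $i$, and $P_\Omega$ sets the unobserved entries to zero, so that $Z_0=P_\Omega Y$. A rank-$r$ matrix is *$\mu$-incoherent* if every coordinate vector has squared projection at most $\mu r/d$ onto its row space and onto its column space.

### 3.1 Insights Behind the Failure

Algorithm 1 is well defined even when $F_t$ is singular, because $\Theta=Z_tF_t^\dagger$ satisfies the constraints. The minimizer $\Theta_t$ lies in the span of the matrices $A_kF_t$. Hence

$$Z_{t+1}=U_tK_t,\qquad K_t=(Z_t^\top Z_t+\varepsilon_tI)^{2\alpha},\qquad U_t\in\mathcal S:=\operatorname{span}\{A_1,\dots,A_m\}.\tag{1}$$

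When $\varepsilon_t=0$, the row space of $Z_{t+1}$ is therefore contained in that of $Z_t$. One might hope that this causes no harm if $Z_0$ is invertible. The following example shows otherwise.

**Example 3.1.** Let $\alpha\ge1/4$ and $\varepsilon_t=0$, and observe the off-diagonal entries of

$$Y=\begin{pmatrix}1&1&1\\1&1&1\\ \delta&\delta&\delta\end{pmatrix},\qquad \delta>0 .$$

The rank-one completion is unique, and $\det Z_0=2\delta\ne0$. Nevertheless, for small $\delta$, the entries $(Z_t)_{11}$ and $(Z_t)_{22}$ are $O(\delta)$ uniformly in $t$.

In this example, the leading two-dimensional row space turns by $O(\sigma_3(Z_t))$ at step $t$, while $\sigma_3(Z_t)$ decays at least geometrically. The example is a special case of the next lemma.

**Lemma 3.2 (Trapping).** *Let $\alpha\ge1/4$ and $n<d$. Consider matrix completion with $|\Omega_i|=n$ for all $i$. Let $B\in\mathbb R^{n\times d}$ be such that every $B_{\Omega_i}$ is invertible, and put $\bar Z=\binom{B}{0}\in\mathbb R^{d\times d}$. There are $\Delta_0,C_0>0$, depending only on $B$, $\Omega$ and $\alpha$, with the following property. Run step 2 of Algorithm 1 with any target and any schedule, from any feasible $Z_0$. If*

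$$\Delta:=\|Z_0-\bar Z\|_F+\sum_{t\ge0}\varepsilon_t^{2\alpha}\le\Delta_0,$$

*then $\|Z_t-\bar Z\|_F\le C_0\Delta$ for all $t$.*

### 3.2 Failure of the Conjecture

Let $d=2n$, and let $Y^\circ$ be the matrix whose first $n$ rows are all ones and whose other rows are zero. It has rank one and is $2$-incoherent.

**Theorem 3.3 (Non-recovery).** *The following hold as $d\to\infty$.*

**(a)** *Let $\alpha>0$, $\varepsilon_t=0$ and $Y=Y^\circ$. Observe each entry independently with probability $q$, where $\min(q,1-q)\ge\log^2d/d$. With probability $1-o(1)$,*
$$\inf_t\|Z_t-Y\|_F>0.$$

**(b)** *Let $\alpha\ge1/4$. Observe a uniformly random half of each row, independently across rows. There is $\delta_0=\delta_0(d,\alpha)>0$ such that, with probability at least $1-(3/4+o(1))^n$, all targets $Y$ and schedules with*
$$\|Y-Y^\circ\|_F+\sum_t\varepsilon_t^{2\alpha}\le\delta_0$$
*satisfy $\|Z_t-Y\|_F\ge0.7\,\|Y\|_F$ for every $t$.*

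Part (a) refutes the conjecture for every exponent, even when almost all entries are observed, but it relies on exact zeros. Part (b) shows that the failure survives perturbation. It covers a relatively open set of rank-one, $3$-incoherent matrices, almost all of which have no zero entry. It also covers strictly positive schedules, for which every $F_t$ is invertible. On these instances lin-RFM does essentially no better than filling the missing entries with zeros.

**Remark 3.4 (Random starts).** Take $\alpha=1/4$, $\varepsilon_t=0$ and $Y=Y^\circ$ in part (b). Appendix A.4 shows that $\|P_\Omega Y^\circ\|_*>\|Y^\circ\|_*$. By Lemma 3.2, a relatively open set of feasible starting points gives iterates that stay away from the minimizers of (N). Thus the almost-everywhere convergence conjectured by Straszak and Vishnoi (2016) for vectors fails for this nuclear-norm iteration.

### 3.3 Smoothing Schedules

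Fixed smoothing biases the solution, so one usually lets $\varepsilon_t$ tend to zero. The next theorem determines how quickly this may be done.

**Theorem 3.5 (Valid schedules).** *Let $\alpha=1/4$, and let $\varepsilon_0\ge\varepsilon_1\ge\cdots\ge0$ tend to zero. The following are equivalent.*

1. *For every $d$, $\mathcal A$ and $Y$, the values $\|Z_t\|_*$ converge to the optimum of* (N).
2. $\sum_t\sqrt{\varepsilon_t}=\infty$.

For example, $\varepsilon_t=(t+1)^{-2}$ works on every instance, while every geometric schedule fails on some rank-one completion problem. The theorem concerns schedules fixed in advance. It does not restrict rules that choose $\varepsilon_t$ from the iterates.

### 3.4 Typical Instances

The targets in Theorem 3.3 have rows of very different sizes. This section removes that feature. Throughout it, $\alpha=1/2$ and $\varepsilon_t=0$. We track

$$a_t(x)=\min\{\|b\|:Z_t^\top b=x\},$$

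with $a_t(x)=\infty$ if there is no solution. This is the norm needed to express the direction $x$ in the features learned at time $t$.

**Lemma 3.6 (Squaring).** *With $U_t$ as in* (1), *the following hold.*

1. *$Z_{t+1}=G_tZ_t$, where $G_t=U_tZ_t^\top$ and $\|G_t\|_F\le\sqrt d$.*
2. *If $a_{t+1}(x)<\infty$, then $a_t(x)\le\sqrt d\,a_{t+1}(x)$ and $a_t(x)^2\le\|U_tx\|\,a_{t+1}(x)$.*
3. *In the completion of $Y=\mathbf 1\mathbf 1^\top$, we have $\|U_t\mathbf 1\|\le\sqrt d$.*

As long as $\|U_tx\|$ is controlled, a large cost is squared at each step. In any case it can fall by at most a factor $\sqrt d$ per step.

#### 3.4.1 Sign Matrices

Rank-one sign matrices have the best possible incoherence, $\mu=1$.

**Theorem 3.7.** *There are absolute constants $c,C>0$ with the following property. Let $Y=uv^\top$ with $u,v\in\{\pm1\}^d$. Observe each entry independently with probability $q$, where $C\log^2d/d\le q\le c/\log d$. With probability $1-o(1)$ as $d\to\infty$,*

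$$a_t(v)\ge\sqrt d\cdot2^{2^{t-1}}\quad\text{for all }t\ge1,$$

*and*

$$\limsup_{t\to\infty}\ e^{t^\gamma}\|Z_t-Y\|=\infty\quad\text{for every }\gamma>0 .$$

The one direction that the algorithm should learn becomes doubly exponentially expensive. As a result, the iterates cannot converge to $Y$ linearly, or even at a stretched-exponential rate.

#### 3.4.2 Gaussian Measurements

For Gaussian measurements we obtain a constant error for every low-rank target.

**Theorem 3.8.** *Fix $r,\kappa\ge1$. There is $c=c(r,\kappa)>0$ with the following property. Let $Y\neq0$ have rank at most $r$, and let $A_1,\dots,A_m$ have independent standard Gaussian entries, where $1\le m\le\kappa d$. With probability $1-o(1)$ as $d\to\infty$,*

$$\|Z_t-Y\|\ge c\,\|Y\|\qquad\text{for all }t\le\exp\big(c\sqrt{d/\log d}\big).$$

In comparison, (N) recovers $Y$ exactly with high probability once $m\ge7rd$ (Chandrasekaran et al., 2012).

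## 4. Conclusion

Unsmoothed lin-RFM does not solve incoherent matrix completion, because it can suppress directions before it has located the row space of the target. For the nuclear-norm exponent, divergence of $\sum_t\sqrt{\varepsilon_t}$ is exactly what prevents this on all instances.

**Limitations and future work.** Theorem 3.3(b) uses an equal number of observations in each row, and its neighborhood depends on $d$. Theorems 3.7 and 3.8 do not exclude eventual slow convergence. We expect that the iterates do not converge to $Y$ in those settings, but we have not proved it. All results assume exact arithmetic. They do not rule out a small error on typical completion problems, which is what experiments measure.

# Appendix

## A. Omitted Proofs

Section A.1 lists the external results that we use. The remaining sections prove the statements in the order in which they appear.

### A.1 Preliminaries

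Besides standard binomial and Gaussian concentration, we use four facts.

**Fact A.1** (Tikhomirov, 2020). An $n\times n$ matrix of independent uniform signs is singular with probability $(1/2+o(1))^n$. The same estimate holds for uniform $0/1$ entries.

**Fact A.2** (see Ferber et al., 2022). If $\min(q,1-q)\ge2\log d/d$, a $d\times d$ matrix of independent Bernoulli$(q)$ entries is invertible with probability $1-o(1)$.

**Fact A.3** (Tropp, 2012). Let $X_j$ be independent positive semidefinite $n\times n$ matrices with $\|X_j\|\le R$ and $\sum_j\mathbb EX_j\succeq\nu I$. Then $\mathbb P(\lambda_{\min}(\sum_jX_j)\le\nu/2)\le ne^{-\nu/(8R)}$.

**Fact A.4** (Szarek, 1991). There are absolute constants $c,C>0$ such that a $d\times d$ standard Gaussian matrix $\Gamma$ satisfies $\sigma_{d-s+1}(\Gamma)\ge cs/\sqrt d$ with probability at least $1-Ce^{-cs^2}$, for each $1\le s\le d/2$.

In matrix completion, $U_t$ is supported on $\Omega$. By (1) and feasibility, the restriction $u_i$ of its $i$-th row to $\Omega_i$ satisfies

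$$(K_t)_{\Omega_i,\Omega_i}\,u_i=Y_{i,\Omega_i}.\tag{2}$$

### A.2 Proof of Lemma 3.2

Constants $C\geq 1$ depend only on $B$, $\Omega$ and $\alpha$. For $X$ near $\bar Z$, let $\tau(X)=\sigma_{n+1}(X)$, and let $P(X)$ be the projector onto the top $n$ right singular vectors. Put $\bar P=P(\bar Z)$.

We have $\|Xw\|\ge\sigma_n(X)\|P(X)w\|$ for all $w$. Hence every orthogonal projector $R$ of rank $n$ satisfies

$$\|P(X)-R\|=\|P(X)(I-R)\|\le\frac{\|X(I-R)\|}{\sigma_n(X)}.\tag{3}$$

In particular, $\|P(X)-\bar P\|\le C\|X-\bar Z\|_F$. Also $\tau(X)\le\|X-\bar Z\|_F$. Let $\delta=\|P_\Omega(Y-\bar Z)\|_F$, so that $\delta\le\|Z-\bar Z\|_F$ for every feasible $Z$.

**One step.** Let $Z$ be feasible with $\|Z-\bar Z\|_F\le\rho$, and let $\varepsilon\le\rho$, for a small $\rho\le1$ to be fixed. Let $Z'=UK$ be the next iterate. Put $P=P(Z)$ and $\omega=\tau(Z)+\varepsilon^{2\alpha}$. We claim that

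$$\|Z'-\bar Z\|_F\le C(\|P-\bar P\|+\delta+\omega),\qquad \|P(Z')-P\|\le C\omega,\qquad \tau(Z')\le C\delta\omega.\tag{4}$$

At $(Z,\varepsilon)=(\bar Z,0)$, the kernel of $K$ is $\ker B$. This kernel contains no nonzero vector supported on $\Omega_i$, so $K_{\Omega_i,\Omega_i}$ is positive definite. By continuity, its inverse is bounded for small $\rho$. Equation (2) gives $\|U\|\le C$, and it shows that the last $d-n$ rows of $U$ have norm at most $C\delta$. Since $4\alpha\ge1$ and $\tau(Z)\le1$,

$$\|K(I-P)\|=(\tau(Z)^2+\varepsilon)^{2\alpha}\le C\omega,\qquad\text{and so}\qquad\|Z'(I-P)\|\le C\omega.\tag{5}$$

Because $B_{\Omega_i}$ is invertible, no nonzero vector in the row space of $B$ vanishes on $\Omega_i$. Therefore $\|w\|\le C(\|w_{\Omega_i}\|+\|(I-\bar P)w\|)$ for all $w$. Apply this to row $i$ of $Z'-\bar Z$, whose restriction to $\Omega_i$ has norm at most $\delta$. Together with

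$$(Z'-\bar Z)(I-\bar P)=Z'(I-P)+Z'(P-\bar P),$$

this proves the first bound in (4).

That bound tends to zero with $\rho$. For small $\rho$ we thus have $\sigma_n(Z')\ge\sigma_n(B)/2>\sigma_{n+1}(Z')$, and the second bound follows from (3) and (5).

For the third bound, let $Q$ and $Q_\perp$ be orthonormal bases of the range and kernel of $P$. Split the rows after the first $n$:

$$Z'\,[\,Q\ \ Q_\perp]=\begin{pmatrix}X_{11}&X_{12}\\X_{21}&X_{22}\end{pmatrix}.$$

The bounds on $U$ and (5) give $\|X_{12}\|\le C\omega$, $\|X_{21}\|\le C\delta$ and $\|X_{22}\|\le C\delta\omega$. The first $n$ rows of $Z'$ are close to $B$, so $\|X_{11}^{-1}\|\le C$ for small $\rho$. Replacing $X_{22}$ by $X_{21}X_{11}^{-1}X_{12}$ produces a matrix of rank $n$. Hence $\tau(Z')\le C\delta\omega$.

**All steps.** Fix $\rho$ and $C$ as above. Take $\Delta_0$ so small that $C\Delta_0\le1/2$, $6C^2\Delta_0\le\rho$ and $\Delta_0\le\rho^{2\alpha}$. Write $\tau_t=\tau(Z_t)$ and $\omega_t=\tau_t+\varepsilon_t^{2\alpha}$.

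Suppose that $Z_0,\dots,Z_T$ lie within $\rho$ of $\bar Z$. Since $\delta\le\Delta$, the third bound in (4) gives $\tau_{t+1}\le\omega_t/2$ for $t\le T$. Summing,

$$\sum_{t\le T}\omega_t\le2\Big(\tau_0+\sum_t\varepsilon_t^{2\alpha}\Big)\le2\Delta .$$

The second bound then gives $\|P(Z_T)-\bar P\|\le3C\Delta$. The first gives $\|Z_{T+1}-\bar Z\|_F\le6C^2\Delta\le\rho$. Induction completes the proof, with $C_0=6C^2$. ∎

Example 3.1 is the case $B=\begin{pmatrix}0&1&1\\1&0&1\end{pmatrix}$, whose three $2\times2$ minors are nonzero.

### A.3 Proof of Theorem 3.3

In both parts, write $P_\Omega Y^\circ=\binom B0$ with $B\in\{0,1\}^{n\times d}$.

**(a) Independent entries.** By (1), every row of every iterate lies in the row space of $B$. It suffices to show that, with probability $1-o(1)$, the system $B^\top b=\mathbf 1$ has no solution.

Let $\bar q=\min(q,1-q)$. An affine subspace of codimension $j$ contains a vector of independent Bernoulli$(q)$ entries with probability at most $(1-\bar q)^j$, because $j$ coordinates are determined by the others. This is the argument of Odlyzko (1988).

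Reveal the columns of $B$ one at a time, and let $L\subseteq\mathbb R^n$ be the solution set of the equations seen so far. While $L\ne\emptyset$, call a column *redundant* if it leaves $L$ unchanged. If $0\in L$, no column is redundant. If $0\notin L$ and $\dim L=j-1$, the redundant columns lie in an affine subspace of codimension $j$. The expected total number of redundant columns is therefore at most

$$\sum_{j=1}^n\frac{(1-\bar q)^j}{1-(1-\bar q)^j}\le\sum_{j=1}^n\frac1{j\bar q}\le\frac{1+\log n}{\bar q}.$$

Every other column lowers $\dim L$ or makes $L$ empty. If the full system is solvable, at least $n$ of its $2n$ columns are redundant. By Markov's inequality, this has probability at most $(1+\log n)/(\bar qn)=o(1)$.

**(b) Half of each row.** We verify the hypothesis of Lemma 3.2. Fix $i$ and condition on $\Omega_i$. The rows $j\ne i$ of $B_{\Omega_i}$ are independent. Each takes any given value in $\{0,1\}^n$ with probability at most

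$$\binom n{\lfloor n/2\rfloor}\Big/\binom{2n}n=(\sqrt2+o(1))\,2^{-n}\le\tfrac32\,2^{-n}.$$

So the probability that $B_{\Omega_i}$ is singular is at most $(3/2)^n$ times its value when these rows are uniform.

If $i>n$, that value is $(1/2+o(1))^n$ by Fact A.1. If $i\le n$, row $i$ equals $\mathbf 1$. Replacing each other row $x$ by $2x-\mathbf 1$ and multiplying the columns by independent random signs preserves the rank and gives a uniform sign matrix, so Fact A.1 applies again. By a union bound, all $B_{\Omega_i}$ are invertible with probability at least $1-(3/4+o(1))^n$.

On this event, apply Lemma 3.2 with $\bar Z=P_\Omega Y^\circ$ and $Z_0=P_\Omega Y$. There are finitely many patterns $\Omega$, so the constants can be taken to depend only on $d$ and $\alpha$. For $\delta_0\le\Delta_0$ we obtain $\|Z_t-\bar Z\|_F\le C_0\delta_0$ for all $t$. Since $\|\bar Z-Y^\circ\|_F=\|Y^\circ\|_F/\sqrt2$ and $1/\sqrt2>0.7$, the claim holds for small $\delta_0$. ∎

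### A.4 Proof of Theorem 3.5

**Necessity.** Take $n$ large, and take a pattern $\Omega$ from Theorem 3.3(b) for which all $B_{\Omega_i}$ are invertible. The matrix $B$ has $n^2$ ones. Testing it on constant vectors and using its Frobenius norm gives $n/\sqrt2\le\sigma_1(B)\le n$.

Also, $\det(BB^\top)$ is a positive integer, so the product of the singular values of $B$ is at least $1$. By the arithmetic–geometric mean inequality,

$$\|P_\Omega Y^\circ\|_*\ge\frac n{\sqrt2}+(n-1)\,n^{-1/(n-1)}>\sqrt2\,n=\|Y^\circ\|_* .$$

Suppose that $\sum_t\sqrt{\varepsilon_t}<\infty$, and run Algorithm 1 on the target $LY^\circ$ for a scalar $L>0$. The matrices $Z_t/L$ are the iterates for the target $Y^\circ$ with the schedule $\varepsilon_t/L^2$. By Lemma 3.2, $\sup_t\|Z_t/L-P_\Omega Y^\circ\|_F\to0$ as $L\to\infty$. For large $L$ we get $\inf_t\|Z_t\|_*>\|LY^\circ\|_*$, so statement 1 fails.

**Sufficiency.** Put $\eta_t=\sqrt{\varepsilon_t}$. Under statement 2, monotonicity forces every $\eta_t$ to be positive. Define

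$$f_t(X)=\operatorname{tr}(X^\top X+\varepsilon_tI)^{1/2}.$$

This is the nuclear norm of $X$ stacked on $\eta_tI$. It is therefore convex, and $\|X\|_*\le f_t(X)\le\|X\|_*+d\eta_t$. Moreover, $f_{t+1}\le f_t$ and $\nabla f_t(Z_t)=Z_tK_t^{-1}$.

Concavity of the trace of the square root gives

$$f_t(X)\le f_t(Z_t)+\langle\nabla f_t(Z_t),X-Z_t\rangle+\tfrac12\|(X-Z_t)K_t^{-1/2}\|_F^2 .\tag{6}$$

The right side equals $\frac12\|XK_t^{-1/2}\|_F^2$ plus a constant, so $Z_{t+1}$ minimizes it over feasible $X$.

Let $Z^*$ solve (N), and let $g_t=f_t(Z_t)-\|Z^*\|_*\ge0$. Comparing with $X=Z_t$ shows that $g_t$ is nonincreasing. Thus $\|Z_t-Z^*\|_F\le R$ for some $R>0$ and all $t$. Now compare with $X=Z_t+h(Z^*-Z_t)$ for $h\geq0$. Convexity and $K_t\succeq\eta_tI$ give

$$g_{t+1}\le g_t-h(g_t-d\eta_t)+\frac{h^2R^2}{2\eta_t}.$$

Suppose that $g=\lim_tg_t>0$. For large $t$ we have $d\eta_t\le g/2$. The choice $h=g\eta_t/(2R^2)$ then gives $g_{t+1}\le g_t-g^2\eta_t/(8R^2)$, which contradicts $\sum_t\eta_t=\infty$. Hence $g_t\to0$, and $\|Z_t\|_*\to\|Z^*\|_*$. ∎

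### A.5 Proof of Lemma 3.6

Here $K_t=Z_t^\top Z_t$, so (1) reads $Z_{t+1}=G_tZ_t$. By the minimality of $\Theta_t=U_tF_t$,

$$\|G_t\|_F=\|\Theta_t\|_F\le\|Z_tF_t^\dagger\|_F\le\sqrt d.$$

Next, suppose that $Z_{t+1}^\top b=x$, and put $b'=G_t^\top b=Z_tU_t^\top b$. Then $Z_t^\top b'=x$ and $\|b'\|\le\sqrt d\,\|b\|$. Furthermore,

$$\|b'\|^2=\langle U_t^\top b,\,Z_t^\top b'\rangle=\langle b,\,U_tx\rangle\le\|U_tx\|\,\|b\| .$$

Choosing $b$ of least norm proves the second statement.

Finally, in the completion of $\mathbf 1\mathbf 1^\top$, the matrix $Z_t$ equals $1$ on the support of $U_t$. Hence $(U_t\mathbf 1)_i=\sum_j(U_t)_{ij}(Z_t)_{ij}=(G_t)_{ii}$, and $\|U_t\mathbf 1\|\le\|G_t\|_F\le\sqrt d$. ∎

### A.6 Proof of Theorem 3.7

Changing the signs of rows or columns of $Y$ changes all iterates in the same way. We may therefore assume that $Y=\mathbf 1\mathbf 1^\top$. Then $M:=Z_0$ has independent Bernoulli$(q)$ entries. Write $a_t=a_t(\mathbf 1)$.

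By Lemma 3.6,

$$a_{t+1}/\sqrt d\ge(a_t/\sqrt d)^2 .\tag{7}$$

Steps 1 and 2 show that $a_1\ge2\sqrt d$ with probability $1-o(1)$, which gives the first claim. Step 3 derives the second claim from the first. We need one anti-concentration estimate, proved by the usual characteristic-function method.

**Fact A.5.** *Let $w\in\{0,1\}^d$ have independent Bernoulli$(q)$ entries, where $1/d\le q\le1/2$. Put $h=1/(16\sqrt{qd})$ and $p_0=e^{-32}/2$. For every $b\in\mathbb R^d$,*
$$\mathbb P(|1-\langle w,b\rangle|>h)\ge p_0.$$

*Proof.* Let $X=\langle w,b\rangle$. We may assume that $\mathbb P(|X-1|\le h)\ge7/8$. For $0\le\theta\le1/h$ this gives $|\mathbb Ee^{i\theta X}|\ge\frac78\cos1-\frac18>\frac13$. On the other hand,

$$|\mathbb Ee^{i\theta X}|^2=\prod_j\big(1-2q(1-q)(1-\cos\theta b_j)\big)\le\exp\Big(-q\sum_j(1-\cos\theta b_j)\Big).$$

Thus $q\sum_j(1-\cos\theta b_j)\le\log9$. Averaging over $\theta$ and using $1-\frac{\sin x}{x}\ge\frac17\min(1,x^2)$ yields

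$$q\sum_j\min(1,b_j^2/h^2)\le16.$$

Let $J=\{j:|b_j|>h\}$. Then $q|J|\le16$, so $w$ vanishes on $J$ with probability at least $e^{-32}$. By Cauchy–Schwarz, $\mathbb E|\sum_{j\notin J}w_jb_j|\le4h\sqrt{qd}=1/4$. Markov's inequality and independence give $\mathbb P(|X|\le1/2)\ge p_0$. Since $h<1/2$, the claim follows. ∎

**Step 1: an upper bound on $\|U_0\|$.** With probability $1-o(1)$, the matrix $M$ is invertible (Fact A.2), and all its row and column sums are within $3\sqrt{qd\log d}\le qd$ of $qd$. We claim that, also with probability $1-o(1)$,

$$\sigma_{\min}(M_{\Omega_i})^2\ge qd/4\quad\text{for all }i.\tag{8}$$

Condition on $\Omega_i$, with $|\Omega_i|\le2qd$. The other $d-1$ rows $x$ of $M_{\Omega_i}$ are independent and satisfy $\mathbb Exx^\top\succeq q(1-q)I$. Let $R=\max(12q^2d,\,6\log_2d)$. Since $R\ge6\,\mathbb E\|x\|^2$, the binomial tail bound gives $\mathbb P(\|x\|^2>R)\le2^{-R}\le d^{-6}$.

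The expectations of the truncated matrices $xx^\top1\{\|x\|^2\le R\}$ therefore sum to at least $(qd/2)I$. For suitable $c$ and $C$ in the theorem, $qd/(16R)\ge4\log d$. Fact A.3 and a union bound prove (8).

By (2), the vector $g_i=M_{\Omega_i}u_i$ is the least-norm solution of $M_{\Omega_i}^\top g=\mathbf 1$. The trial vector $\mathbf 1/(qd)$ has norm $1/(q\sqrt d)$. By the bound on the column sums, its squared residual is at most $18\log d$. By (8), this residual can be removed by a correction of squared norm at most $72\log d/(qd)$, which is at most $1/(q^2d)$ if $c\le1/72$. Hence

$$\|g_i\|\le\frac2{q\sqrt d},\qquad \|u_i\|^2\le\frac{16}{q^3d^2}.$$

Each column index belongs to at most $2qd$ of the sets $\Omega_i$. For every $x$, it follows that

$$\|U_0x\|^2\le\sum_i\|u_i\|^2\|x_{\Omega_i}\|^2\le\frac{32}{q^2d}\|x\|^2 .$$

Let $\zeta=(M^\top M)^{-1}\mathbf 1$. Any solution of $Z_1^\top b=\mathbf 1$ satisfies $U_0^\top b=\zeta$. Therefore

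$$a_1\ge\frac{q\sqrt d}{6}\,\|\zeta\|.\tag{9}$$

**Step 2: a lower bound on $\|\zeta\|$.** Fix an integer $k$ and a set $S$ of $k$ columns. Let $b'=(M_{S^c}^\top)^\dagger\mathbf 1$, and let $\Pi$ project onto the orthogonal complement of the column space of $M_{S^c}$. Both are independent of $M_S$.

Suppose that $M$ is invertible. The vector $b=M\zeta$ satisfies $M^\top b=\mathbf 1$, $(I-\Pi)b=b'$ and $\Pi b=\Pi M_S\zeta_S$. Thus

$$\mathbf 1-M_S^\top b'=\Sigma\,\zeta_S,\qquad\text{where }\Sigma=M_S^\top\Pi M_S .\tag{10}$$

By Fact A.5, the left side has norm at least $h$, except with probability $(1-p_0)^k$.

To bound $\Sigma$, note that $\Pi M_{S^c}\mathbf 1=0$. For $d\ge2k$ this gives

$$\mathbb E\,q^2\|\Pi\mathbf 1\|^2\le\frac{\mathbb E\|M_{S^c}\mathbf 1-q(d-k)\mathbf 1\|^2}{(d-k)^2}\le2q .$$

Conditionally on $M_{S^c}$, the expectation of $\operatorname{tr}\Sigma$ is $k\big(q(1-q)\operatorname{tr}\Pi+q^2\|\Pi\mathbf 1\|^2\big)$. Hence

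$$\mathbb E\big[\operatorname{tr}\Sigma\cdot1\{\operatorname{tr}\Pi=k\}\big]\le qk(k+2).$$

Invertibility of $M$ implies $\operatorname{tr}\Pi=k$. By Markov's inequality and (10),

$$\mathbb P\Big(M\text{ is invertible and }\|\zeta_S\|<\frac{h}{qk^2(k+2)}\Big)\le\pi_k:=(1-p_0)^k+\frac1k .$$

Apply this to $\lfloor d/k\rfloor$ disjoint sets $S$. By Markov's inequality, with probability at least $1-2\pi_k-o(1)$, at least half of them satisfy $\|\zeta_S\|\ge h/(qk^2(k+2))$. In that case $\|\zeta\|^2\ge c_kq^{-3}$, where $c_k>0$ depends only on $k$.

Since $q\to0$, (9) gives $a_1\ge2\sqrt d$ with probability at least $1-2\pi_k-o(1)$. As $k$ is arbitrary and $\pi_k\to0$, this probability is $1-o(1)$. By (7), the first claim follows.

**Step 3: fast convergence is impossible.** Fix $d$ and a pattern $\Omega$ for which the first claim holds. If some $a_s$ is infinite, then $\mathbf 1$ lies outside the row space of $Z_s$. Since the row spaces are nested, the error is bounded away from zero and we are done. Otherwise define

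$$\xi_s=K_s^\dagger\mathbf 1/a_s^2,\qquad\text{where }a_s^2=\mathbf 1^\top K_s^\dagger\mathbf 1 .$$

Then $\langle\mathbf 1,\xi_s\rangle=1$ and $\|Z_s\xi_s\|=1/a_s$. By Lemma 3.6,

$$\|Z_T\xi_s\|\le d^{T/2}\,2^{-2^{s-1}}\qquad\text{for }T\ge s\ge1 .\tag{11}$$

All iterates are rational. By (2) and Cramer's rule, both $Z_{s+1}$ and $\xi_s$ are obtained from $Z_s$ by one of finitely many rational maps with integer coefficients. The bit length therefore grows by at most a constant factor per step. Hence there is $D>1$ such that $\|\xi_s\|\le\exp(D^s)$ for all $s\ge1$.

Suppose that $\|Z_t-Y\|=O(e^{-t^\gamma})$ for some $\gamma>0$. Choose an even integer $L$ with $2^{\gamma L/2}>D$. For a large integer $s$, put

$$s_j=L^js,\qquad T_j=2^{s_{j+1}/2}.$$

Let $x_j\in\mathbb R^d$ be the first row of $Z_{T_j}$. Consider the $(d+1)\times(d+1)$ matrix with entries $H_{ij}=\langle\xi_{s_i},x_j\rangle$. Its rank is at most $d$. Now let $s\to\infty$.

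- If $i\le j$, then $|H_{ij}-1|\le\|\xi_{s_i}\|\,\|x_j-\mathbf 1\|=O\big(\exp(D^{s_j}-2^{\gamma Ls_j/2})\big)\to0$.
- If $i>j$, then $s_i\le T_j$ for large $s$, and $2^{s_i}\ge T_j^2$. By (11), $|H_{ij}|\le d^{T_j/2}\,2^{-T_j^2/2}\to0$.

So $H$ converges to a triangular matrix with unit diagonal. This contradicts $\det H=0$. ∎

### A.7 Proof of Theorem 3.8

Normalize $\|Y\|=1$, and let $u,v$ be a top pair of singular vectors of $Y$. We first establish two events of probability $1-o(1)$. The rest of the proof is deterministic.

**Step 1: a uniform bound on $\mathcal S$.** Let $s_*=\lceil C_1\sqrt{\kappa d\log d}\rceil$ for a large absolute constant $C_1$. We claim that, for some $c_1=c_1(\kappa)\in(0,1]$, with probability $1-o(1)$,

$$\sigma_{d-s+1}(U)\ge c_1\frac sd\,\|U\|\qquad\text{for all }U\in\mathcal S\text{ and }s_*\le s\le d/2 .\tag{12}$$

For each unit vector $\lambda\in\mathbb R^m$, the matrix $U_\lambda=\sum_k\lambda_kA_k$ is standard Gaussian. The usual net bound for the trilinear form $x^\top U_\lambda y$ gives $\sup_\lambda\|U_\lambda\|\le C\sqrt{\kappa d}$ with probability $1-o(1)$.

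Take a $(1/d)$-net of the unit sphere of $\mathbb R^m$ of size at most $(3d)^m$. For large $C_1$, a union bound shows that, with probability $1-o(1)$, the inequality in Fact A.4 holds at all net points and for all $s_*\le s\le d/2$. Passing from a net point to a general $\lambda$ changes each singular value by at most $C\sqrt{\kappa/d}=o(s_*/\sqrt d)$. This proves (12).

**Step 2: the initial cost is large.** Let $j_0=\lceil d/2\rceil$. We claim that, for some $\eta=\eta(\kappa)\in(0,1/4]$, with probability $1-o(1)$,

$$a_0(x)\,\sigma_{j_0}(Z_0)\ge64/c_1\qquad\text{whenever }\|x-v\|\le2\eta .\tag{13}$$

The matrix $Z_0$ is the projection of $Y$ onto the uniformly random $m$-dimensional subspace $\mathcal S$. Put $\hat Y=Y/\|Y\|_F$. By rotational invariance, we may write

$$\frac{Z_0}{\|Y\|_F}=\rho\hat Y+\sqrt{\rho(1-\rho)}\,\frac{\Gamma_\perp}{\|\Gamma_\perp\|_F},\qquad \Gamma_\perp=\Gamma-\langle\Gamma,\hat Y\rangle\hat Y .$$

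Here $\Gamma$ is standard Gaussian, and $\rho\sim\mathrm{Beta}(m/2,(d^2-m)/2)$ is independent of it. Thus $Z_0$ is a positive multiple of

$$H=\Gamma+\nu\hat Y,\qquad \nu=\|\Gamma_\perp\|_F\sqrt{\rho/(1-\rho)}-\langle\Gamma,\hat Y\rangle .$$

With probability $1-o(1)$, we have $\rho\le2\kappa/d$ and $|\nu|\le2\sqrt{\kappa d}$. The left side of (13) is invariant under scaling of $Z_0$, so we work with $H$. By interlacing and Fact A.4, with probability $1-o(1)$,

$$\sigma_{j_0}(H)\ge\sigma_{j_0+r}(\Gamma)\ge c_2\sqrt d$$

for an absolute constant $c_2>0$.

Let $Q$ have as columns $d-r$ orthonormal vectors in $\ker Y$. Then $\Gamma':=\Gamma Q=HQ$ is independent of $\Gamma v$. Fix $\theta\in(0,1/4)$, and let $\Pi$ project onto the top $k=d-\lceil\theta d\rceil$ left singular vectors of $\Gamma'$.

The projector $I-\Pi$ is uniformly random of rank $\lceil\theta d\rceil$ and is independent of $\Gamma v$. So, with probability $1-o(1)$, we have $\|(I-\Pi)\Gamma v\|\le2\sqrt{\theta d}$ and $\|(I-\Pi)u\|\le2\sqrt\theta$. After decreasing $c_2$ if necessary, we obtain, with probability $1-o(1)$,

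$$\|Hv\|\le4\sqrt{\kappa d},\qquad\|(I-\Pi)Hv\|\le6\sqrt{\kappa\theta d},\qquad\sigma_k(\Gamma')\ge\sigma_{k+r}(\Gamma)\ge c_2\theta\sqrt d .$$

Set $\xi=v-Q\,\Gamma'^\dagger\,\Pi Hv$. Then

$$H\xi=(I-\Pi)Hv,\qquad\langle v,\xi\rangle=1,\qquad\|\xi\|\le L:=1+\frac{4\sqrt\kappa}{c_2\theta}.$$

Take $\eta=1/(4L)$. If $\|x-v\|\le2\eta$ and $H^\top b=x$, then

$$\tfrac12\le\langle x,\xi\rangle=\langle b,H\xi\rangle\le6\sqrt{\kappa\theta d}\,\|b\| .$$

The left side of (13) is therefore at least $c_2/(12\sqrt{\kappa\theta})$. Choosing $\theta=\theta(\kappa)$ small proves (13).

**Step 3: amplification.** Put

$$n=\Big\lfloor\frac{d}{8s_*}\Big\rfloor,\qquad s_t=\max\big(s_*,\lceil2^{-t-4}d\rceil\big),\qquad j_{t+1}=j_t-s_t .$$

Since $\sum_{t<n}s_t\le d/8+n(s_*+1)\le3d/8$, the indices $j_0,\dots,j_n$ are positive.

Suppose that $\|Z_T-Y\|\le\eta$ at some time $T$. Let $x=Z_T^\top u$. Then $\|x-v\|\le\eta$, $\|x\|\le2$ and $a_T(x)\le1$. By Lemma 3.6,

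$$a_t(x)\le d^{(T-t)/2},\qquad\|Z_t\|\le d^{t/2}\|Z_0\|\le d^{t/2}\sqrt r\qquad\text{for }t\le T .\tag{14}$$

For $t<\min(n,T)$, the product inequality for singular values and (12) give

$$\sigma_{j_{t+1}}(Z_{t+1})\ge\sigma_{d-s_t+1}(U_t)\,\sigma_{j_t}(K_t)\ge c_12^{-t-4}\|U_t\|\,\sigma_{j_t}(Z_t)^2 .$$

Let $\hat x=x/\|x\|$, so that $\|\hat x-v\|\le2\eta$ and $a_t(\hat x)\le2a_t(x)$. Lemma 3.6 gives $\|U_t\|\,a_{t+1}(\hat x)\ge a_t(\hat x)^2$. Hence $g_t=a_t(\hat x)\,\sigma_{j_t}(Z_t)$ satisfies

$$g_{t+1}\ge c_12^{-t-4}g_t^2 .$$

The rescaled quantity $h_t=c_12^{-t-5}g_t$ obeys $h_{t+1}\ge h_t^2$, and $h_0\ge2$ by (13). Therefore

$$g_t\ge32\cdot2^{2^t}\qquad\text{for }t\le\min(n,T).$$

If $T\le n$, this contradicts $g_T\le2\|Z_T\|\le4$. So $T>n$, and (14) gives

$$2^{2^n}\le g_n\le2\sqrt r\,d^{T/2}.$$

For large $d$ this forces $T\ge2^n/\log_2d$. Since $n$ is of order $\sqrt{d/(\kappa\log d)}$, the theorem follows for a sufficiently small $c\le\eta$. ∎
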